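# Better Models Are Cheaper to Explain: Optimal SAGE Estimation via Certified Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAGE uses Shapley values to divide a model's predictive performance among its $d$ features. Regression estimators for stochastic cooperative games reach Euclidean error $\varepsilon$ with about $d/\varepsilon^2$ model evaluations. We show that the optimal cost is governed by the model's excess risk $R$. It has order $\varepsilon^{-2}\min\{d,\,1+R/\varepsilon^2\}$, up to an additive term $\varepsilon^{-2}\,\mathrm{polylog}(d/\varepsilon)$. This holds for squared and cross entropy loss with arbitrarily dependent categorical features, and for squared loss with independent features of any type. Our estimator is not told $R$. It uses $O(\varepsilon^{-2})$ labeled examples and detects its own convergence with a finite-sample guarantee. The lower bound applies to every adaptive algorithm, even one that knows $R$ and has far more labels.

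## 1 INTRODUCTION

Global explanation methods describe how a model uses its features over a whole population. Shapley Effects (A. Owen, 2014) allocates the variation in the model's output, and SAGE (Covert et al., 2020) allocates its performance on the labels. Covert and Lee (2021) expressed both as stochastic cooperative games, estimated them by linear regression, and stopped sampling once the estimated variance was small.

The cost of such methods grows with the number of features. Permutation estimators use at least $d$ evaluations per ordering (Song et al., 2016; Goda, 2021). Regression estimators now have finite-sample guarantees (Musco and Witter, 2025; Chen et al., 2025), and the best general bound for bounded games is $O(d/\varepsilon^2)$ (Li et al., 2026). Karakulev and Singh (2027) recently determined how many *labels* are needed to estimate global importance when model evaluations are free. To our knowledge, the number of *model evaluations* that SAGE requires has remained open.

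We show that the dimension in $d/\varepsilon^2$ should be replaced by

$$k^*=\min\{d,\;1+R/\varepsilon^2\},$$

where $R$ is the model's risk minus the Bayes risk. The paper makes four contributions:

1. An inequality confining the difference between SAGE and Shapley Effects to an ellipsoid whose shape can be found without labels (Theorem 1).
2. A convergence test for any bounded stochastic game. It certifies that the values we skip are small, at a cost independent of $d$ (Theorem 3).
3. A SAGE estimator that stops by itself after $O(k^*/\varepsilon^2)+\varepsilon^{-2}\,\mathrm{polylog}(d/\varepsilon)$ evaluations (Theorem 4).
4. A lower bound of $\Omega(k^*/\varepsilon^2)$ evaluations (Theorem 5).

## 2 GLOBAL SHAPLEY VALUES

### 2.1 Stochastic Cooperative Games

Let $h$ be a game on $D=\{1,\dots,d\}$. We write $S\sim p$ when each player joins $S$ independently with probability $p$. The Shapley values satisfy (G. Owen, 1972)

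$$\phi_i(h)=\int_0^1\Delta_i^h(p)\,dp,\qquad \Delta_i^h(p)=\mathbb E_{S\sim p}\big[h(S\cup i)-h(S\setminus i)\big].\tag{1}$$

Put $\nu=p(1-p)$ and $\xi_i=(\mathbf 1\{i\in S\}-p)/\sqrt\nu$. Draw $p$ with density $1/(\pi\sqrt\nu)$, draw $S\sim p$, and define $\|h\|_*^2=\mathbb E\,h(S)^2$. The $\xi_i$ are orthonormal, so Eq. 1 and Bessel's inequality give

$$\phi(h)=\pi\,\mathbb E[h(S)\xi],\qquad \|\phi(h)\|\le\pi\|h\|_*.\tag{2}$$

Here $\|\cdot\|$ is the Euclidean norm. We write $\phi_T$ for the coordinates in a set $T$.

A *stochastic game with mean $h$ and bound $B\ge1$* answers each call at $S$ with a fresh value $V(S)\in[-B,B]$ of mean $h(S)$. The *regression estimator* averages $n$ independent copies of $\pi V(S)\xi$. It is unbiased, and each coordinate has variance at most $\pi^2B^2/n$. It is an analogue of unbiased KernelSHAP (Covert and Lee, 2021), with a continuous version of the coalition weights of Li and Yu (2024).

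### 2.2 SAGE and Shapley Effects

Let $X=(X_1,\dots,X_d)$ be the features, $Y\in[0,1]$ the label, and $f$ the model. Write $f_S=\mathbb E[f(X)\mid X_S]$. We consider two losses.

- **Squared loss.** Here $f\in[0,1]$, and we set $\Phi(a)=a^2$.
- **Cross entropy.** Here $f\in[\gamma,1-\gamma]$ for a fixed $\gamma\in(0,1/4]$, and we set $\Phi(a)=a\ln a+(1-a)\ln(1-a)$.

In both cases $\ell(a,y)=-\Phi(a)-\Phi'(a)(y-a)$, up to a function of $y$. Define

$$w(S)=-\mathbb E\,\ell(f_S,Y),\qquad e(S)=\mathbb E\,\Phi(f_S),\qquad v(S)=\mathbb E f_S^2.$$

The SAGE values are $\phi(w)$. The Shapley Effects for the loss $\ell$ are $\phi(e)$, and the variance-based Shapley Effects are $\phi(v)$. By Jensen's inequality, $e$ and $v$ are monotone. Their Shapley values are therefore nonnegative, with sums at most $1$ and $1/4$ respectively.

Let $g=\mathbb E[Y\mid X]$ and $r=g-f(X)$. The *excess risk* is $R=\mathbb E\,\ell(f(X),Y)-\mathbb E\,\ell(g,Y)$. The quantity $\rho^2=\mathbb E r^2$ satisfies $\rho^2\le\min\{R,1\}$; for cross entropy this follows from Pinsker's inequality.

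### 2.3 Cost Model

An algorithm receives i.i.d. labeled examples. It can sample $X$, conditionally on any $X_S$, and evaluate $f$ at inputs of its choice. We count evaluations of $f$ in two settings.

- **Setting A.** Each feature takes at most $q\ge2$ values, the joint distribution is arbitrary, and either loss is used.
- **Setting B.** The features are independent and of any type, and the loss is squared. In cost bounds we then put $q=2$.

The letter $C$ denotes computable constants that depend at most on $\gamma$ and may change between occurrences.

For comparison, let $X',X''$ be independent conditional draws given $X_S$. Under squared loss, $-(Y-f(X'))(Y-f(X''))$ is a stochastic game with mean $w$. The regression estimator applied to this game costs $O(d/\varepsilon^2)$ evaluations.

## 3 SCREENED REGRESSION APPROXIMATION

### 3.1 Separating the Model from the Labels

Since $\mathbb E[\Phi'(f_S)(f(X)-f_S)]=0$, we have

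$$\phi(w)=\phi(e)+\phi(c),\qquad c(S)=\mathbb E\big[(Y-f(X))\,\Phi'(f_S)\big].\tag{3}$$

We call $c$ the *correction game*. Karakulev and Singh (2027) use this decomposition for squared loss, together with a version of Eq. 2 that controls the sampling error in the labels. Our first result identifies the coordinates in which the correction can be large (proof in Appendix A).

**Theorem 1.** *There is a constant $C_1\ge1$ such that, for either loss and any feature distribution,*

$$\sum_{i=1}^d\frac{\phi_i(c)^2}{\phi_i(v)}\le C_1^2\rho^2\qquad\text{and}\qquad\max_S|c(S)|\le C_1\rho .$$

*If $\phi_i(v)=0$, then $\phi_i(c)=0$ and the term is omitted.*

Outside the $k$ largest variance-based effects we have $\phi_i(v)\le1/(4k)$. The remaining corrections therefore have squared norm $O(R/k)$, and only $O(k^*)$ corrections need to be estimated.

### 3.2 Screening with Shapley Effects

To find those coordinates, we need estimates whose error shrinks with the size of the effect. The following subroutine provides them (Appendices B and C).

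**Proposition 2.** *In Setting A or B, let $h\in\{e,v\}$ and $\tau,\alpha\in(0,1/2]$. Using no labels and $q\tau^{-2}\,\mathrm{polylog}(d/(\tau\alpha))$ evaluations, one can compute $\tilde\phi(h)\ge0$ such that, with probability at least $1-\alpha$,*

$$0\le\sqrt{\phi_i(h)}-\sqrt{\tilde\phi_i(h)}\le\tau\quad\text{for all } i.$$

The subroutine fixes a random subset of features and measures the main effects of all the others from one shared sample. Iyer et al. (2021) used this idea on the uniform Boolean cube, where Shapley Effects are called normalized influences, to obtain constant-factor approximations. We use exact integral identities instead. Samples are allocated as in multilevel Monte Carlo (Giles, 2008) and precision sampling (Andoni et al., 2011).

### 3.3 Convergence Detection

The right value of $k$ depends on $R$, which is unknown. The variance of the retained estimates says nothing about the omitted ones, so we test the omitted ones directly (proof in Appendix D).

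**Theorem 3.** *Consider a stochastic game with mean $h$ and bound $B$. Let $T\subseteq D$, $k\ge1$ and $\tau,\alpha\in(0,1/2]$. With $B^2\sqrt k\,\tau^{-2}\,\mathrm{polylog}(Bk/(\tau\alpha))$ calls, one can compute a number $Q$ such that, with probability at least $1-\alpha$,*

$$\|\phi_T(h)\|-\tau\;\le\;Q\;\le\;\|\phi_T(h)\|+\tau+\|h\|_*/\sqrt k .$$

The left inequality makes a small $Q$ a valid certificate for every game. The right inequality shows that the test passes early when the correction is small.

The test perturbs the inclusion probabilities along a random sign vector, as in Spall (1992). It is related to the dimension-free estimation of degree-one Fourier weight by Matulef et al. (2010).

### 3.4 The Estimator

Given $M$ labeled examples $(x^j,y^j)$, define the empirical correction game

$$c_M(S)=\frac1M\sum_{j=1}^M\big(y^j-f(x^j)\big)\,\Phi'\big(f_S(x^j)\big).$$

To obtain a stochastic game with this mean, choose $j$ uniformly and draw $X^1,X^2,\dots$ independently given $X_S=x^j_S$. Then replace $\Phi'(f_S)$ by the following unbiased estimate.

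- For squared loss, use $2f(X^1)$, so that $B=2$.
- For cross entropy, use the series $\Phi'(\mu)=\sum_{n\text{ odd}}2(2\mu-1)^n/n$. Put $a=1-2\gamma$ and $B=\sum_{n\text{ odd}}2a^n/n$. Draw an odd $n$ with probability $2a^n/(nB)$ and use $B\prod_{l\le n}\big((2f(X^l)-1)/a\big)$.

In both cases, $B$ and the expected number of evaluations per call are $O(1)$.

**Algorithm 1.** The input is $\varepsilon\in(0,1/2]$. Put $\tau=\varepsilon/20$.

1. Draw $M=\lceil50\pi^2B^2/\tau^2\rceil$ labeled examples.
2. Compute $\tilde\phi(e)$ and $\tilde\phi(v)$ by Proposition 2, each with accuracy $\tau/C_1$ and $\alpha=0.01$.
3. For $k=1,2,4,\dots$, let $K$ contain the $\min\{k,d\}$ features with the largest $\tilde\phi_i(v)$. Leave the loop if $K=D$. Otherwise apply Theorem 3 to $c_M$ with $T=D\setminus K$, parameters $k$ and $\tau$, and $\alpha=0.01/d$. Leave the loop if $Q\le6\tau$.
4. Run the regression estimator on $c_M$ with $\lceil50\pi^2B^2|K|/\tau^2\rceil$ calls. Set its coordinates outside $K$ to zero, add $\tilde\phi(e)$, and return the result $\hat\phi$.

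## 4 ESTIMATOR PROPERTIES

### 4.1 Accuracy and Cost

**Theorem 4.** *For every model and distribution in Setting A or B, Algorithm 1 uses $O(\varepsilon^{-2})$ labeled examples. With probability at least $0.9$, it returns an estimate with $\|\hat\phi-\phi(w)\|\le\varepsilon$ after at most*

$$C\,\frac{\min\{d,\,1+R/\varepsilon^2\}}{\varepsilon^2}+\frac{q}{\varepsilon^2}\,\mathrm{polylog}(d/\varepsilon)$$

*model evaluations.*

The proof is in Appendix E. The guarantee holds at the data-dependent stopping time, so the ball of radius $\varepsilon$ around $\hat\phi$ is a finite-sample confidence region for all $d$ values.

### 4.2 Optimality

**Theorem 5.** *Let $d\ge6$, $R\in[0,1]$, $M\ge1$, and $\varepsilon\le\varepsilon_0$ for an absolute constant $\varepsilon_0>0$. Consider an algorithm that knows $R$ and the distribution of $X$, receives $M$ labeled examples, and makes at most $n$ adaptive model evaluations. Suppose that it has error at most $\varepsilon$ with probability at least $3/4$ on every instance of Setting B with excess risk at most $R$. Then*

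$$n\ge\frac{\min\{d,\,1+R/\varepsilon^2\}}{C\,\varepsilon^2}.$$

*The same holds in Setting A, for either loss, if $q\ge4$ and $d\ge C\log(M/\varepsilon)\log\log(M/\varepsilon)$.*

The proof is in Appendix F. The bound also covers algorithms with random stopping times, since these can be truncated after $n$ evaluations. Theorems 4 and 5 agree up to a constant whenever $k^*$ exceeds the factor $q\,\mathrm{polylog}(d/\varepsilon)$. Up to the additive term, they give three regimes.

| Excess risk | Optimal number of evaluations |
|---|---|
| $R\le\varepsilon^2$ | $1/\varepsilon^2$ |
| $\varepsilon^2\le R\le d\varepsilon^2$ | $R/\varepsilon^4$ |
| $R\ge d\varepsilon^2$ | $d/\varepsilon^2$ |

## 5 DISCUSSION

The $d/\varepsilon^2$ cost of the regression approach is optimal for SAGE when $R\ge d\varepsilon^2$. For more accurate models it can be reduced by a factor of up to $d$, ignoring logarithms. The saving requires no knowledge of the model's accuracy and is compatible with valid convergence detection.

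The results have limits. We have not optimized the constants or the logarithms, and we report no experiments. Features are removed by conditioning, which agrees with marginal removal for independent features but not in general. For cross entropy, the constants depend on $\gamma$. Finally, Proposition 2 does not cover dependent continuous features, or continuous features with cross entropy. It is the only part of the upper bound that restricts the features.

## A SCREENING PROOF

We prove Theorem 1. Write $r_S=\mathbb E[r\mid X_S]$. The first three derivatives of $\Phi$ are bounded on the allowed range of $f$. In particular, $|c(S)|=|\mathbb E[r\,\Phi'(f_S)]|\le C\rho$.

For $i\notin S$, put $\delta f=f_{S\cup i}-f_S$, $\delta r=r_{S\cup i}-r_S$ and $\delta\Phi'=\Phi'(f_{S\cup i})-\Phi'(f_S)$. Since $\mathbb E[\delta f\mid X_S]=0$,

$$c(S\cup i)-c(S)=\mathbb E[r_{S\cup i}\,\delta\Phi']=\mathbb E[\delta r\,\delta\Phi']+\mathbb E\big[r_S\big(\delta\Phi'-\Phi''(f_S)\delta f\big)\big].$$

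By Taylor's theorem, the absolute value is at most $C\,\mathbb E\big[|\delta f|\,(|\delta r|+|r_S\,\delta f|)\big]$.

Now let $S$ be the set of predecessors of $i$ in a uniformly random ordering. Then $\mathbb E(\delta f)^2=\phi_i(v)$, and Cauchy–Schwarz gives

$$\phi_i(c)^2\le C\,\phi_i(v)\,b_i,\qquad b_i=\mathbb E\big[(\delta r)^2+r_S^2(\delta f)^2\big].$$

It remains to bound $\sum_ib_i$. Fix an ordering, and let $f_j$ and $r_j$ be the martingales obtained by revealing its first $j$ features. Orthogonality of increments gives $\sum_j\mathbb E(r_j-r_{j-1})^2\le\rho^2$.

For the second term we use the standard martingale Carleson embedding argument. Let $m_j=\max_{l\le j}r_l^2$ and $m_{-1}=0$. Then

$$\sum_{l=1}^d r_{l-1}^2(f_l-f_{l-1})^2\le\sum_{j=0}^{d-1}(m_j-m_{j-1})\sum_{l>j}(f_l-f_{l-1})^2.$$

Given the first $j$ features, the inner sum has mean equal to the conditional variance of $f(X)$, which is at most $1/4$. The right side thus has mean at most $\mathbb E m_d/4\le\rho^2$, by Doob's inequality. Hence $\sum_ib_i\le2\rho^2$. ∎

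## B MULTILEVEL ESTIMATION

Proposition 2 and Theorem 3 use a common lemma. A *probe* is a distribution of $(A_1,\dots,A_d,G,Z)$, where each $A_i$ takes at most $q$ values, $G\in\{0,1\}$, and $Z\in[0,1]$. Its *main effects* are

$$\eta_i=\mathbb E\big(\mathbb E[Z\mid A_i,G]-\mathbb E[Z\mid G]\big)^2=\mathbb E\operatorname{Var}(Z\mid G)-\mathbb E\operatorname{Var}(Z\mid A_i,G).$$

When $G$ is not specified, it is constant. Suppose that we can draw i.i.d. random probes, and i.i.d. samples from each probe. Let $\bar\eta_i$ be the mean of $\eta_i$ over probes.

**Lemma 6.** *For $\tau,\alpha\in(0,1/2]$, a total of $O(q\tau^{-2}\log^2(1/\tau)\log(d/\alpha))$ samples suffices to compute $\tilde\eta\ge0$ such that, with probability at least $1-\alpha$, we have $0\le\sqrt{\bar\eta_i}-\sqrt{\tilde\eta_i}\le\tau$ for all $i$.*

*Proof.* All coordinates use the same samples. We fix $i$ and omit it from the notation.

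**One probe.** Take $m$ samples with response vector $z$. Let $\Pi$ and $\Pi_0$ be the orthogonal projections that average within the groups defined by $(A,G)$ and by $G$, respectively. Put $\hat\eta=\|(\Pi-\Pi_0)z\|^2/m\le1$. We claim that for $x\ge0$,

$$\Pr\Big(\big|\sqrt{\hat\eta}-\sqrt\eta\big|>3\sqrt{(q+x)/m}\Big)\le4e^{-x}.\tag{4}$$

Let $a$ and $\zeta$ be the sample vectors of $\mathbb E[Z\mid A,G]-\mathbb E[Z\mid G]$ and $Z-\mathbb E[Z\mid A,G]$. Then

$$(\Pi-\Pi_0)z=a-\Pi_0a+(\Pi-\Pi_0)\zeta .$$

Given the values of $(A,G)$, the entries of $\zeta$ are independent and centered, and each lies in an interval of length one. Let $W$ be the sum over a group, divided by the square root of the group's size. Hoeffding's lemma gives $\mathbb Ee^{sW}\le e^{s^2/8}$. Averaging over a Gaussian $s$ of variance two gives $\mathbb Ee^{W^2}\le\sqrt2$.

There are at most $2q$ groups, so $\Pr(\|\Pi\zeta\|^2>q+x)\le2^qe^{-q-x}\le e^{-x}$. The same argument, conditioning only on $G$, gives $\Pr(\|\Pi_0a\|^2>1+x)\le e^{-x}$.

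Finally, the $a_j^2$ are i.i.d. in $[0,1]$ with mean $\eta$. The Chernoff bound and the inequality $\mathrm{KL}(y\|\eta)\ge(\sqrt y-\sqrt\eta)^2$ for Bernoulli laws give

$$\Pr\big(\big|\|a\|/\sqrt m-\sqrt\eta\big|>\sqrt{x/m}\big)\le2e^{-x}.$$

The triangle inequality now proves Eq. 4.

**Thresholding.** Let $N=2^L$ with $L\ge1$, and let $u=2L+2$. For $0\le l\le L$, compute $\hat\eta_l$ from the first $36qu2^l$ samples and set

$$T_l=\hat\eta_l\,\mathbf 1\{\hat\eta_l>2^{-l}\}.$$

Note that $T_0=0$. Since $q+u\le qu$, Eq. 4 shows that $|\sqrt{\hat\eta_l}-\sqrt\eta|\le2^{-l/2}/2$ except with probability $4e^{-u}\le N^{-2}$. Integrating Eq. 4 also gives

$$\mathbb E(\hat\eta_l-\eta)^2\le C\big(\eta2^{-l}/u+4^{-l}/u^2\big).$$

If $\eta\le2^{-l}/4$, then $T_l=0$ outside the exceptional event. Otherwise, use

$$(T_l-\eta)^2\le(\hat\eta_l-\eta)^2+\eta^2\mathbf 1\{\hat\eta_l\le2^{-l}\}.$$

If $\eta>3\cdot2^{-l}$, this indicator vanishes outside the exceptional event. In every case, for a fixed probe,

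$$E_l:=\mathbb E(T_l-\eta)^2\le\eta^2\mathbf 1\{\eta\le3\cdot2^{-l}\}+C\eta2^{-l}/u+N^{-2}.$$

Summing a geometric series and using $u\ge L+1$, we get $\sum_{l=0}^L2^lE_l\le C(\eta+1/N)$.

**Combining levels.** For each $l=1,\dots,L$, average $T_l-T_{l-1}$ over $N2^{-l}$ fresh probes, and add the $L$ averages. This uses $O(qNL^2)$ samples. The result has mean $\mathbb ET_L$, so its mean squared error for $\bar\eta$ is at most

$$\mathbb EE_L+\sum_{l=1}^L\frac{2^{l+1}}N\,\mathbb E(E_l+E_{l-1})\le C\Big(\frac{\bar\eta}N+\frac1{N^2}\Big).$$

Let $y$ be its positive part. We have $|\sqrt y-\sqrt{\bar\eta}|\le\min\{|y-\bar\eta|/\sqrt{\bar\eta},\,|y-\bar\eta|^{1/2}\}$. Chebyshev's inequality therefore gives $|\sqrt y-\sqrt{\bar\eta}|\le C_0/\sqrt N$ with probability at least $3/4$, for an absolute constant $C_0$.

The median of $O(\log(d/\alpha))$ independent runs satisfies this bound for all $i$ with probability at least $1-\alpha$. Subtract $C_0/\sqrt N$ from its square root, truncate at zero, and square. Taking the smallest admissible $N\ge4C_0^2/\tau^2$ completes the proof. ∎

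## C SHAPLEY EFFECTS PROOF

We prove Proposition 2. For $\lambda\le1/8$, we construct random probes whose samples cost one evaluation each and which satisfy

$$H\bar\eta_i\le\phi_i(h)\le H\bar\eta_i+3\lambda,\qquad 1\le H\le C\ln^2(1/\lambda).\tag{5}$$

The proposition then follows by taking $\lambda=\tau^2/12$, applying Lemma 6 with accuracy $\tau/(2\sqrt H)$, and returning $H\tilde\eta$. We use throughout that $0\le\Delta_i^h\le1$.

**Setting A, the game $v$.** Draw $p\in[0,1-\lambda]$ with density $1/(H(1-p))$, where $H=\ln(1/\lambda)$. Then draw $S\sim p$ and $X_S$. These choices define the probe. For each sample, draw $X'$ given $X_S$, and set $A_i=X_i'$ and $Z=f(X')$.

For $i\in S$, the main effect is zero. For $i\notin S$, its mean over $X_S$ is $v(S\cup i)-v(S)$. Hence $\mathbb E[\eta_i\mid p]=(1-p)\Delta_i^v(p)$, and Eq. 5 follows from Eq. 1. This also covers $e$ under squared loss, where $e=v$.

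**Setting A, cross entropy.** We write entropy as an integral of squared errors, in the spirit of Guo et al. (2005). Draw $p$, $S$ and $X_S$ as above. Also draw $\omega\in[\lambda,1]$ with density proportional to $1/\omega$, and choose $\mu$ uniformly from $\{f,1-f\}$. Each sample has

$$A_i=X'_i,\qquad Z\sim\mathrm{Bernoulli}(\mu(X')),\qquad G=\max\{Z,Z'\},$$

where $Z'\sim\mathrm{Bernoulli}(\omega)$ is independent. If $Z$ has mean $a$, direct calculation gives

$$\mathbb E\operatorname{Var}(Z\mid G)=\psi_\omega(a):=\frac{\omega a(1-a)}{a+\omega(1-a)}\le\omega,\qquad\int_0^1\psi_\omega(a)\,\frac{d\omega}\omega=-a\ln a .$$

For $i\notin S$, the mean of $\eta_i$ over $X_S$ is therefore $\mathbb E\psi_\omega(\mu_S)-\mathbb E\psi_\omega(\mu_{S\cup i})\in[0,\omega]$. Integrating against $d\omega/\omega$ on $(0,1)$ and summing over both choices of $\mu$ gives $e(S\cup i)-e(S)$.

Omitting $\omega<\lambda$ loses at most $2\lambda$, and omitting $p>1-\lambda$ loses at most $\lambda$. Thus Eq. 5 holds with $H=2\ln^2(1/\lambda)$.

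**Setting B.** Let $f=\sum_Tf^{T}$ be the ANOVA decomposition, and let $\sigma_T^2=\mathbb E(f^T)^2$. Then $\Delta_i^v(p)=\sum_{T\ni i}p^{|T|-1}\sigma_T^2$.

Draw $p\in[\lambda,1-\lambda]$ with density $1/(H\min\{p,1-p\})$, where $H=2\ln(1/(2\lambda))$. Put $a=\max\{0,2p-1\}$ and $b=\min\{1,\sqrt{2p}\}$. Draw independent inputs $X^+$ and $X^-$. Then overwrite each $X_j^-$ by $X_j^+$, independently with probability $a$. These choices define the probe.

For each sample, draw independent uniform signs $A_j$. Independently for each $j$, set $X_j'=X_j^{A_j}$ with probability $b$, and otherwise draw $X'_j$ afresh. Let $Z=f(X')$. Writing $X^A=(X_j^{A_j})_j$, we have

$$\mathbb E[Z\mid A]=\sum_Tb^{|T|}f^T(X^A),\qquad \eta_i=(\mathbb E[A_iZ])^2 .$$

Expand the square using an independent copy $A'$ of $A$. Let $U$ be the set of coordinates that were overwritten or have $A_j=A'_j$. The inputs $X^A$ and $X^{A'}$ share the coordinates in $U$ and are independent elsewhere. Averaging over $X^\pm$ turns $f^T(X^A)f^{T'}(X^{A'})$ into $\sigma_T^2\mathbf 1\{T=T'\subseteq U\}$.

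We have $\Pr(j\in U)=(1+a)/2$ and $\mathbb E[A_iA_i'\mathbf 1\{i\in U\}]=(1-a)/2$. Terms with $i\notin T$ vanish. Hence

$$\mathbb E[\eta_i\mid p]=\frac{b^2(1-a)}2\sum_{T\ni i}\Big(\frac{b^2(1+a)}2\Big)^{|T|-1}\sigma_T^2=\min\{p,1-p\}\,\Delta_i^v(p),$$

which gives Eq. 5. ∎

## D CONVERGENCE DETECTION PROOF

We prove Theorem 3. Put $t=k^{-1/4}$, $\lambda=(\tau/(12B))^2$ and $H=\int_\lambda^{1-\lambda}dp/\nu$.

A probe is indexed by a vector $\sigma$ with independent uniform signs on $T$ and zeros elsewhere. For each sample, draw $p\in[\lambda,1-\lambda]$ with density $1/(H\nu)$ and a single uniform sign $A$. Include each player $i$ in $S$ independently with probability $p+At\sigma_i\nu\in[0,1]$. Set $Z=(1+V(S)/B)/2$.

Let $F$ be the multilinear extension of $h$. The probe's only main effect is

$$\eta=(\mathbb E[AZ])^2=\Big(\frac{t\,\Gamma(\sigma)}{2BH}\Big)^2,\qquad\Gamma(\sigma)=\int_\lambda^{1-\lambda}\frac{F(p\mathbf 1+t\nu\sigma)-F(p\mathbf 1-t\nu\sigma)}{2t\nu}\,dp .$$

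For fixed $p$, expand $h=\sum_U\hat h_p(U)\prod_{i\in U}\xi_i$ in the orthonormal product basis. The perturbation changes the mean of $\xi_i$ to $At\sigma_i\sqrt\nu$. Therefore

$$\Gamma(\sigma)=\sum_{U\subseteq T,\;|U|\text{ odd}}\;\prod_{i\in U}\sigma_i\int_\lambda^{1-\lambda}\hat h_p(U)\,t^{|U|-1}\nu^{|U|/2-1}\,dp .$$

The summands are orthogonal in $L^2(\sigma)$, and we bound them in two groups.

The coefficients with $|U|=1$ are the integrals in Eq. 1, restricted to $[\lambda,1-\lambda]$. By Bessel's inequality, their vector differs from $\phi_T(h)$ by at most $2B\int_0^\lambda\nu^{-1/2}dp\le6B\sqrt\lambda=\tau/2$.

By Minkowski's inequality and Parseval's identity, the terms with $|U|\ge3$ have total $L^2$ norm at most

$$t^2\int_0^1\sqrt\nu\,\big(\mathbb E_{S\sim p}h(S)^2\big)^{1/2}dp\le\frac\pi4t^2\|h\|_*\le\frac{\|h\|_*}{\sqrt k}.$$

By orthogonality, these terms cannot decrease the norm of $\Gamma$. Hence

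$$\|\phi_T(h)\|-\tau/2\le\|\Gamma\|_{L^2}\le\|\phi_T(h)\|+\tau/2+\|h\|_*/\sqrt k .$$

Finally, $\|\Gamma\|_{L^2}=2BH\sqrt{\bar\eta}/t$. Apply Lemma 6 with one coordinate and accuracy $t\tau/(4BH)$, and return $Q=2BH\sqrt{\tilde\eta}/t$. This is within $\tau/2$ of $\|\Gamma\|_{L^2}$ with probability at least $1-\alpha$. Since $t^{-2}=\sqrt k$, the cost is as stated. ∎

## E ACCURACY AND COST PROOF

We prove Theorem 4. Each of the following events fails with at most the indicated probability.

1. We have $\pi\|c_M-c\|_*\le\tau$ (failure probability $0.02$). This follows from $\mathbb E\|c_M-c\|_*^2\le B^2/M$ and Markov's inequality.
2. Both applications of Proposition 2 succeed ($0.02$).
3. All applications of Theorem 3 succeed ($0.01$).
4. The regression estimate is within $\tau$ of $\phi_K(c_M)$ on $K$ ($0.02$). This follows from the variance bound in Section 2.1, conditionally on the earlier steps.

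Assume that all four events hold. By Eq. 2, $\|\phi(c_M)-\phi(c)\|\le\tau$.

**Accuracy.** Event 2 gives $0\le\phi_i(e)-\tilde\phi_i(e)\le2\tau\sqrt{\phi_i(e)}$, so $\|\phi(e)-\tilde\phi(e)\|\le2\tau$. When the loop ends, event 3 gives $\|\phi_{D\setminus K}(c_M)\|\le7\tau$. By Eq. 3, the total error is at most $2\tau+\tau+7\tau+\tau\le\varepsilon$.

**Cost.** Consider a round with $k<d$. The estimates $\tilde\phi_i(v)$ sum to at most $1/4$, so every $i\notin K$ satisfies

$$\sqrt{\phi_i(v)}\le\frac1{2\sqrt k}+\frac\tau{C_1}.$$

Theorem 1 and $\rho\le1$ then give

$$\|\phi_{D\setminus K}(c_M)\|\le\frac{C_1\rho}{2\sqrt k}+2\tau,\qquad\|c_M\|_*\le C_1\rho+\tau .$$

Hence $Q\le4\tau+\tfrac32C_1\rho/\sqrt k$. The loop ends as soon as $k\ge C_1^2\rho^2/\tau^2$ or $k\ge d$, so its final value is $O(k^*)$.

Step 4 therefore makes $O(k^*/\varepsilon^2)$ calls. Step 3 makes $\sqrt{k^*}\,\Lambda/\varepsilon^2\le(k^*+\Lambda^2)/\varepsilon^2$ calls, where $\Lambda=\mathrm{polylog}(d/\varepsilon)$. Steps 1 and 2 are covered by the additive term.

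Let $n_0$ be the resulting deterministic bound on the number of calls. By Markov's inequality, the first $n_0$ calls use $O(n_0)$ evaluations except with probability $0.02$. The failure probabilities sum to $0.09$. ∎

## F LOWER BOUND PROOF

We prove Theorem 5. The input contains an address, and the model uses an independent hidden sign vector at each address. No address is labeled twice, so a label is useful only to the extent that evaluations reveal the signs at its address.

### F.1 Construction

Take $L$ independent blocks $(u_l,s_l)$, where $u_l$ is uniform on a finite set and $s_l$ is an independent uniform sign. Call $u=(u_l)_l$ the *address*, and put $s=\prod_ls_l$. We require at least $\max\{10M^2,\varepsilon^{-2}\}$ possible addresses.

- In Setting B, use one block as a single feature.
- In Setting A, let each $u_l$ be a bit and copy each block into $\lceil\log_22L\rceil$ features. The assumption on $d$ ensures that this uses at most $d/2$ features.

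A coalition is *complete* if it contains a copy of every block. In both settings, $S\sim p$ is complete with probability at least $1/2$ whenever $p\ge1/2$.

The $M$ labeled examples have distinct addresses with probability at least $0.95$. We condition on this event, after which the algorithm fails with probability at most $0.27$.

Add $k=2J+1\le d/2$ independent uniform sign features $x$, with $J\ge1$. All remaining features are constant. For each address, draw an independent uniform $a(u)\in\{\pm1\}^k$, and let $z_l=a_l(u)x_l$. For $\theta\in\{\pm1\}^J$ and $0<\delta\le1/2$, define

$$t=\delta/\sqrt k,\qquad W_\theta(z)=\sum_{j=1}^J\theta_j(z_{2j-1}-z_{2j}),$$

$$f=\frac12+\frac s4\operatorname{Maj}(z),\qquad g=f+\frac s8\sin(tW_\theta(z)),\qquad Y\sim\mathrm{Bernoulli}(g).$$

Here $\operatorname{Maj}(z)=\operatorname{sign}\sum_lz_l$. On inputs whose copies disagree, $f$ reads the first copy of each block. We have $\mathbb Er^2\le\delta^2/64$ and $\mathrm{KL}(g\|f)\le\frac{16}3r^2$, so the excess risk is at most $\delta^2$ for either loss.

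### F.2 The SAGE Values Determine $\theta$

Take one of the $J$ pairs. Let $i$ be its member with coefficient $+1$ in $W_\theta$, and let $i'$ be the other member. We claim that, for every choice of the signs $a(\cdot)$,

$$\phi_i(w)-\phi_{i'}(w)\ge\frac{\delta}{Ck}.\tag{6}$$

By Eq. 1, the left side is $\int_0^1\mathbb E[w(S\cup i)-w(S\cup i')]\,dp$, where $S\sim p$ on $D\setminus\{i,i'\}$. The game $e$ contributes zero by symmetry. If $S$ is incomplete, then $s$ is conditionally uniform, so $c(S\cup i)=c(S\cup i')=0$.

Suppose that $S$ is complete. Let $T$ be its set of sign features, and let $W_T$ be the part of $W_\theta$ that involves $T$. Put

$$m_\pm=\mathbb E[\operatorname{Maj}(z)\mid z_T,\,z_i=\pm1],\qquad\chi(m)=\mathbb E_s\big[s\,\Phi'(\tfrac12+\tfrac{sm}4)\big].$$

For either loss, $\chi'\in[1/2,4/3]$ on $[-1,1]$. Averaging over an unobserved sign with nonzero coefficient multiplies the sine by $\cos t$. The identity $\sin(A+y)-\sin(A-y)=2\cos A\sin y$ then gives

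$$c(S\cup i)-c(S\cup i')=\tfrac18\cos^{k'}\!(t)\,\sin(t)\;\mathbb E\big[\cos(tW_T)\,(\chi(m_+)-\chi(m_-))\big]$$

for some $k'\le k$.

Let $\mathcal T$ be the event $\sum_{l\ne i}z_l=0$. Since $m_+-m_-=2\Pr(\mathcal T\mid z_T)$, the difference $\chi(m_+)-\chi(m_-)$ lies between $\Pr(\mathcal T\mid z_T)$ and $3\Pr(\mathcal T\mid z_T)$.

Given $\mathcal T$, the signs $(z_l)_{l\ne i}$ are centered with pairwise covariance $-1/(k-2)$. Their covariance matrix has norm at most $2$, so $\mathbb E[W_T^2\mid\mathcal T]\le2k$. Using $\cos y\ge1-y^2/2$, the last displayed expectation is at least

$$(1-3\delta^2)\Pr(\mathcal T)\ge\frac1{8\sqrt k}.$$

Also $\cos^{k'}t\ge7/8$ and $\sin t\ge t/2$. Complete coalitions carry at least a quarter of the weight in the integral, which proves Eq. 6.

### F.3 Information per Evaluation

The next argument adapts a method from communication-constrained estimation (Han et al., 2018; Acharya et al., 2023).

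The vectors $z^1,\dots,z^M$ of the labeled examples are independent and uniform, given their inputs. Both $\operatorname{Maj}$ and $\sin(tW_\theta)$ are odd, so the labels are independent fair bits for every $\theta$. Given the labeled sample, the $z^m$ remain independent. Relative to the uniform measure $\mu$, the density of $z^m$ is

$$L_\theta(z)=1\pm\Big(\tfrac12\operatorname{Maj}(z)+\tfrac14\sin(tW_\theta(z))\Big)\ge\tfrac14,$$

where the sign is determined by the $m$th example.

Condition on the labeled sample, the algorithm's random seed, and the hidden signs at all unlabeled addresses. Their joint law does not depend on $\theta$. An evaluation now reveals at most one bit, which is a function of a single $z^m$.

Let $P_\theta$ be the law of the transcript, and let $\theta^j$ be $\theta$ with coordinate $j$ flipped. We claim that

$$\sum_{j=1}^J\mathrm{KL}(P_\theta\|P_{\theta^j})\le Ct^2n.\tag{7}$$

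The hidden vectors consistent with a transcript form a product set $\prod_mE_m$. Write $\bar L_\theta(E)=\mathbb E_\mu[L_\theta\mid E]$, suppressing the dependence of the sign on $m$. The log-likelihood ratio is then

$$\sum_m\ln\frac{\bar L_\theta(E_m)}{\bar L_{\theta^j}(E_m)}.$$

Fix $m$ and condition on the other hidden vectors. The algorithm becomes a binary decision tree on $z^m$, whose leaves $E$ partition the cube. The conditional mean of the $m$th term is a KL divergence between two laws on these leaves. Bounding it by the $\chi^2$ divergence gives at most

$$4\sum_E\mu(E)\big(\bar L_\theta(E)-\bar L_{\theta^j}(E)\big)^2.\tag{8}$$

By Taylor's theorem,

$$\big|\sin(tW_\theta)-\sin(tW_{\theta^j})-2t\theta_j(z_{2j-1}-z_{2j})\cos(tW_\theta)\big|\le8t^2 .$$

Every unit vector $y$ satisfies $\mathbb E_\mu e^{\langle y,z\rangle^2/4}\le\sqrt2$. Jensen's inequality therefore gives

$$\big\|\mathbb E_\mu[z\cos(tW_\theta)\mid E]\big\|^2\le\sup_{\|y\|=1}\mathbb E_\mu[\langle y,z\rangle^2\mid E]\le4\ln\frac{\sqrt2}{\mu(E)}.$$

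Since $kt^2\le1$, the sum of Eq. 8 over $j$ is at most $Ct^2\sum_E\mu(E)\big(1+\ln(1/\mu(E))\big)$.

If the tree makes no query, then Eq. 8 is zero. Otherwise every leaf has depth at least one. The entropy of the leaves is at most their mean depth, so the bound is at most $Ct^2\sum_E\mu(E)\operatorname{depth}(E)$.

Because $L_\theta\ge1/4$, this is at most $Ct^2$ times the conditional expected number of evaluations at the $m$th address under $\theta$. Taking expectations and summing over $m$ proves Eq. 7.

### F.4 Conclusion

Draw $\theta$ uniformly, and estimate $\theta_j$ by the sign of $\hat\phi_{2j-1}-\hat\phi_{2j}$. By Eq. 6, each mistake contributes at least $\delta^2/(Ck^2)$ to the squared error.

Choose $\delta=C_2\varepsilon\sqrt k$, with $C_2$ large enough that error at most $\varepsilon$ allows at most $J/8$ mistakes. The expected fraction of mistakes is then at most $0.27+1/8<0.4$.

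On the other hand, Assouad's argument, Pinsker's inequality and Eq. 7 show that this fraction is at least

$$\tfrac12\Big(1-\sqrt{Ct^2n/J}\Big).$$

Therefore $n\ge J/(Ct^2)\ge k/(C\varepsilon^2)$.

The construction is admissible for every odd $k$ with $3\le k\le\min\{d/2,\,R/(4C_2^2\varepsilon^2)\}$. If such a $k$ exists, the largest one proves the theorem.

Otherwise $k^*=O(1)$, and it suffices to prove $n\ge1/(C\varepsilon^2)$ using models with zero excess risk. Keep the address features and use two sign features $x_1,x_2$. Let $\theta=\pm1$ and $\delta=200\varepsilon\le1/4$. Independently at each address, draw a uniform sign $a(u)$ and an index $j(u)\in\{1,2\}$ with $\Pr(j(u)=1)=1/2+\theta\delta$. Set

$$f=g=\tfrac12+\tfrac s4\,a(u)\,x_{j(u)},\qquad Y\sim\mathrm{Bernoulli}(g).$$

Let $p_1$ be the fraction of addresses with index $1$. Let $\kappa\ge1/4$ be the probability that $S\sim p$ is complete, integrated over $p$. The difference formula in Section F.2 gives

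$$\phi_1(w)-\phi_2(w)=(2p_1-1)\,\kappa\,\Big(\tfrac12\Phi(\tfrac14)+\tfrac12\Phi(\tfrac34)-\Phi(\tfrac12)\Big).$$

The last factor is at least $1/16$. There are at least $\varepsilon^{-2}$ addresses, so Chebyshev's inequality gives $\theta(2p_1-1)\ge\delta$ with probability at least $0.99$. In that case the difference has sign $\theta$ and size greater than $2\varepsilon$. The algorithm thus identifies $\theta$ with error probability at most $0.28$.

The labeled sample is independent of $\theta$ and the indices. Given that sample and the indices, the signs $a(u)$ are independent, with laws that do not involve $\theta$. Even if every evaluation revealed the pair $(j(u),a(u))$, the chain rule would bound the KL divergence between the two transcript laws by $C\delta^2n$. Pinsker's inequality forces $n\ge1/(C\varepsilon^2)$. ∎
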